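\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Multi-Sweep Gauss--Seidel Bounds and Sharp Dimension Exponents of
Cyclic Coordinate Descent for Positive-Definite SVM Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

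\begin{abstract}
For a positive-definite quadratic, the objective contraction guaranteed by one
Gauss--Seidel sweep is known to survive the addition of box constraints.
We determine what survives when the unconstrained guarantee concerns several sweeps.
Fix $k\geq2$ and $0<\delta<1$, and suppose that $k$ unconstrained sweeps always
multiply the objective gap by at most $\delta^2$.
Among such problems in dimension $p$, the worst-case number of constrained sweeps
needed to halve the gap is $p^{\gamma+o(1)}$ as $p\to\infty$.
The exponent $\gamma\in(0,1)$ is given by an extremal problem for matrix
contractions that involves only $k$ and $\delta$.
For two sweeps it equals $\frac2\pi\arcsin\delta$.
For every $k$ it is at least $1-2/k$ and tends to this value as $\delta\downarrow0$.
Thus three unconstrained sweeps can reach any prescribed positive relative accuracy
while the constrained method needs $p^{1/3-o(1)}$ sweeps to halve its gap.
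The lower bounds are realized by support vector machine duals with a strictly
complementary optimizer, and they hold at every sweep of a trajectory.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) without an unregularized intercept can be trained
by minimizing a convex quadratic over a box, one coordinate at a time
\citep{hsieh2008}. Clipping at the endpoints makes a cyclic sweep a nonlinear
map. Removing the box leaves the linear Gauss--Seidel iteration, whose behavior
over any number of sweeps can be read from the powers of one matrix. It is
natural to ask which guarantees for the linear method carry over.

For a single sweep, nothing is lost. \citet[Theorem~2]{gladin2026} prove that if
the Hessian is positive definite and one Gauss--Seidel sweep always multiplies
the objective gap by at most $q$, then so does one constrained sweep, for every
box and linear term. They also point out that a one-sweep factor need not
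describe a whole trajectory. The difference can be large: the worst first sweep
may make almost no progress although every two consecutive sweeps remove most of
the gap. The obvious way to strengthen their comparison is therefore to start
from the unconstrained factor for $k$ sweeps.

We show that this strengthening costs a power of the dimension $p$ as soon as
$k\geq2$, and we identify the power. For example, if two Gauss--Seidel sweeps
always halve the gap, then $O(\sqrt p)$ constrained sweeps halve it, and
$p^{1/2-o(1)}$ sweeps can be necessary.

The exponent is an angle. A sweep that barely decreases the objective acts on
the error almost as an isometry. If $k$ sweeps are to contract, this isometry
must turn the error through a definite angle. That requirement confines the
numerical range of the triangular part of the Hessian to a region asymptotic to
a sector, whose opening limits how fast the Hessian norm can grow with $p$.
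Conversely, a fractional summation matrix nearly fills the sector and supports
an error that rotates with very little loss. Additional coordinates can drain
this error within $k$ sweeps, but they have no effect once the box holds them
at endpoints.

There are three results. Each concerns positive-definite Hessians and fixed
$k\geq2$ and $0<\delta<1$.
\begin{itemize}
\item If $k$ unconstrained sweeps always multiply the gap by at most $\delta^2$,
then every constrained sweep removes at least a fraction $cp^{-\gamma}$ of it,
where $c>0$ and $\gamma=\gamma_k(\delta)$ depend only on $k$ and $\delta$
(Theorem~\ref{thm:upper}).
\item The exponent lies strictly between zero and one. It equals
$\frac2\pi\arcsin\delta$ for $k=2$, and it is $1-2/k+O(\delta)$ for each fixed
$k$ as $\delta\downarrow0$ (Proposition~\ref{prop:exponent}).
\item The exponent is optimal for every $k$ and $\delta$. For each
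$0<\beta<\gamma$ and all large $p$, some SVM dual satisfies the unconstrained
guarantee and has a trajectory on which every sweep removes at most a fraction
$p^{-\beta}$ of the gap (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

\paragraph{Constrained and unconstrained sweeps.}
The exact one-sweep factor of the linear method follows from the identity of
\citet{xu2002}; see also \citet[Claim~B.1]{sunye2021}. \citet{gladin2026}
transfer it to boxes. \citet{park2026} extends the identity to composite
quadratic problems and obtains the comparison for block-separable convex terms.
These are the closest results to ours, and they compare single sweeps. Together
with the trace bound on the Hessian norm, they give Theorem~\ref{thm:upper} with
exponent one. The slow examples of \citet{oswald1994}, \citet{sunye2021}, and
\citet{leewright2019} are unconstrained, whereas ours must be fast without the
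box. Near a nondegenerate optimizer, the constrained method reduces to the
linear method on the free coordinates \citep{cryer1971,klopfenstein2020}. We use
this familiar reduction to turn a slow principal submatrix into a slow trajectory.

\paragraph{Numerical ranges and nilpotent matrices.}
\citet{haagerup1992} determine the largest numerical radius of a nilpotent
contraction and relate it to an inequality of \citet{fejer1916}.
\citet{badea2002} develop this connection further. Our estimate for small
$\delta$ follows that approach, with the added condition that the test vector
keeps its length. The upper bound uses the spectral-set theorem of
\citet{crouzeix2017}. The construction uses the known fact that a nilpotent
matrix can be close to a Hermitian matrix of norm one, an idea that goes back to
\citet{kahan1973} and, for operators, \citet{herrero1974}. We prove the version
needed here.

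\paragraph{Notation.}
Vectors carry the Euclidean norm and matrices the operator norm. For $H\succ0$,
put $\|x\|_H=\|H^{1/2}x\|$ and $\|G\|_H=\|H^{1/2}GH^{-1/2}\|$. A star denotes the
conjugate transpose, $\re S=(S+S^*)/2$, and $\im S=(S-S^*)/(2\ii)$. The numerical
range of $S$ is the set $W(S)$ of values $e^*Se$ over complex unit vectors $e$.
A matrix is \emph{unipotent} if all its eigenvalues equal one. The lower shift
matrix, with ones on the first subdiagonal, is $Z$.

\section{Problem and cyclic updates}
\label{sec:problem}

In the normalization of \citet{gladin2026}, the problem is
\begin{equation}
 \min_{x\in\cB}f(x),\qquad f(x)=\tfrac12x^\top Hx-a^\top x,\qquad
 \cB=\prod_{i=1}^p[0,r_i],
 \label{eq:problem}
\end{equation}
with $r_i>0$ and a real symmetric matrix $H$ having unit diagonal. We assume
$H\succ0$ throughout. If $a_ir_i=1$ for all $i$, the substitution
$x_i=r_i\alpha_i$ gives the objective $\frac12\alpha^\top Q\alpha-\bm1^\top\alpha$
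on $[0,1]^p$, where $Q_{ij}=r_ir_jH_{ij}$. Since $Q$ is a Gram matrix, this is a
hinge-loss SVM dual with penalty $C=1$.

Let $x_*$ be the optimizer and $\Delta(x)=f(x)-f(x_*)$. The optimizer is
\emph{strictly complementary} if the partial derivative is nonzero at every
coordinate lying at an endpoint. A sweep $\mathcal C$ minimizes $f$ exactly over
coordinates $1,\ldots,p$ in turn, each within its interval. Its worst-case
factor is
\[
 \chi_*=\sup_{x\in\cB\setminus\{x_*\}}\frac{\Delta(\mathcal C(x))}{\Delta(x)}.
\]

Let $L$ be the lower triangular part of $H$, including the diagonal. Then
\[
 H=L+L^\top-I,\qquad G:=I-L^{-1}H,
\]
and an unconstrained sweep multiplies the error by $G$. The one-sweep comparison
\citep[Theorem~2 and the identity following it]{gladin2026} states that
\begin{equation}
 \chi_*\leq\|G\|_H^2=1-\|H^{-1/2}L\|^{-2}.
 \label{eq:one-sweep}
\end{equation}
We study the problems that satisfy
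\begin{equation}
 \|G^k\|_H\leq\delta.
 \label{eq:hypothesis}
\end{equation}
Equivalently, $k$ unconstrained sweeps multiply the unconstrained gap by at most
$\delta^2$ from every start. For $k=1$, \eqref{eq:one-sweep} gives
$\chi_*\leq\delta^2$ in all dimensions. From now on $k\geq2$.

\section{A contraction bound from several sweeps}
\label{sec:upper}

The relevant quantity measures how little a contraction can turn a vector whose
length it preserves. For $\delta>0$, define
\begin{equation}
 \omega_k(\delta):=\sup\bigl\{|v^*Bv|:\ \|B\|\leq1,\ \|B^k\|\leq\delta,\
 \|Bv\|=\|v\|=1\bigr\},
 \label{eq:omega}
\end{equation}
where $B$ ranges over complex square matrices of all orders. Set
\[
 \gamma_k(\delta):=\frac2\pi\arcsin\omega_k(\delta).
\]

\begin{theorem}
\label{thm:upper}
For every $k\geq2$ and $0<\delta<1$ there is $c=c(k,\delta)>0$ such that every
problem \eqref{eq:problem} with $H\succ0$ and $\|G^k\|_H\leq\delta$ satisfies
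\begin{equation}
 \chi_*\leq\|G\|_H^2\leq1-c\,p^{-\gamma_k(\delta)}.
 \label{eq:upper}
\end{equation}
\end{theorem}
\noindent\emph{Proof sketch.} Appendix~\ref{app:upper} gives the details. Write
$\gamma=\gamma_k(\delta)$. A point $z\in W(L)$ of large modulus corresponds to an
error whose $H$-norm is almost preserved by $G$. Comparison with
\eqref{eq:omega} gives $|\arg z|\leq\pi\gamma/2+O(|z|^{-1/2})$. A holomorphic map
from this region into the unit disc sends $L$ to a nilpotent matrix with bounded
powers. Recovering $L$ from that matrix takes only $p$ Taylor coefficients,
which yields $\|H\|=O(p^\gamma)$. Finally, \eqref{eq:hypothesis} implies
$\|H^{-1/2}L\|^2=O(\|H\|)$, and \eqref{eq:one-sweep} applies.

\subsection{Values of the exponent}

\begin{proposition}
\label{prop:exponent}
Let $k\geq2$ and $0<\delta<1$. Then
\begin{equation}
 \gamma_k(\delta)\geq\gamma_2(\delta)=\frac2\pi\arcsin\delta,\qquad
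 1-\frac2k\leq\gamma_k(\delta)\leq1-\frac{2(1-\delta)}{\pi k}.
 \label{eq:exponent}
\end{equation}
For $k\geq3$ one also has
\begin{equation}
 \omega_k(\delta)\leq\Bigl(1+\frac{2k\delta}{1-\delta}\Bigr)\cos\frac\pi k.
 \label{eq:fejer}
\end{equation}
Hence $\gamma_k(\delta)=1-2/k+O(\delta)$ as $\delta\downarrow0$, for each fixed
$k\geq2$.
\end{proposition}
Appendix~\ref{app:exponent} contains the proof. Two-sweep objective factors of
$1/2$ and $1/4$ give exponents $1/2$ and $1/3$. With two sweeps, a stronger
unconstrained guarantee drives the exponent to zero. With three sweeps, the
exponent never falls below $1/3$.

\section{Fast Gauss--Seidel iterations with slow SVM trajectories}
\label{sec:lower}

The next theorem shows that $\gamma_k(\delta)$ cannot be lowered in
\eqref{eq:upper}. The obstruction persists along a whole trajectory, so it also
applies to multi-sweep and asymptotic rates of the constrained method.

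\begin{theorem}
\label{thm:lower}
Let $k\geq2$, $0<\delta<1$, and $0<\beta<\gamma_k(\delta)$. For every
$p\geq p_0(k,\delta,\beta)$ there is an SVM dual \eqref{eq:problem} with $C=1$,
$H\succ0$, a strictly complementary optimizer, and $\|G^k\|_H\leq\delta$, in which
some feasible $x\ne x_*$ satisfies
\begin{equation}
 \Delta(\mathcal C^j(x))=q^j\Delta(x)\quad\text{for all }j\geq0,
 \qquad\text{with }q\geq1-p^{-\beta}.
 \label{eq:lower}
\end{equation}
\end{theorem}
\noindent\emph{Proof sketch.} The proof occupies Appendices~\ref{app:blocks}
and~\ref{app:lower}. We temporarily allow $L$ to be complex, with an arbitrary
diagonal, and keep the formulas $H=L+L^*-I$ and $G=I-L^{-1}H$. In order one, a
large entry $\ell$ then gives the slow multiplier $(1-\bar\ell)/\ell$. Further
coordinates can cancel it. For real $\ell\geq1$,
\begin{equation}
 L=\begin{bmatrix}\ell&0\\ \sqrt{\ell-1}&1\end{bmatrix}
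 \quad\text{gives}\quad G^2=0.
 \label{eq:two}
\end{equation}
Nearly extremal matrices in \eqref{eq:omega} supply similar blocks for complex
$\ell$. We build a slow matrix from two copies of $(I-Z)^{-\alpha}$, where
$\beta<\alpha<\gamma_k(\delta)$, and attach one block to each of its approximate
modes. Nearly Hermitian nilpotent matrices then restore the unit diagonal, at
the price of a constant factor in dimension. After passing to real coordinates,
we choose the box so that all attached coordinates remain at their upper endpoints.

\medskip
The trajectory \eqref{eq:lower} needs at least $p^\beta/2$ sweeps to halve its
gap. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the
worst-case halving time under \eqref{eq:hypothesis} is $p^{\gamma_k(\delta)+o(1)}$,
both for box quadratics and for SVM duals. The one-sweep factor
\eqref{eq:one-sweep} is very pessimistic for the unconstrained iteration on these
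examples. For the constrained iteration, it already gives the correct worst-case
exponent.

The assumption $\delta>0$ is essential. If $G^k=0$, then $H^{-1}L=(I-G)^{-1}$ has
trace $p$. Multiplying $L+L^\top=H+I$ by $H^{-1}$ and taking traces gives
$\tr H^{-1}=p=\tr H$, which forces $H=I$. Thus exact termination in three sweeps
implies that one constrained sweep solves the problem, whereas any positive
tolerance permits a halving time of $p^{1/3-o(1)}$.

\section{Discussion}

The dimension-free comparison between constrained and unconstrained cyclic
descent is special to one sweep. For positive-definite Hessians, each fixed
multi-sweep guarantee transfers with a polynomial loss, whose exponent is
determined by \eqref{eq:omega}. Some points remain open. The upper and lower
bounds differ by a factor $p^{o(1)}$. For $k\geq3$ we have no closed form for
$\gamma_k(\delta)$ at positive $\delta$. The threshold $p_0$ comes from
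approximation arguments and is not estimated, so the examples say little about
datasets of moderate size.

\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

\subsection*{Reproducibility statement}
All proofs appear in the appendices. No claim depends on numerical computation.

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proof of the contraction bound}

Throughout the appendices, $k\geq2$ and $0<\delta<1$ are fixed, and
$R:=k/(1-\delta)$.

\subsection{Energy coordinates}

A \emph{pair} consists of complex square matrices $(H,L)$ with $H\succ0$ and
$L+L^*\succeq H$. Associate with it
\[
 X=H^{-1/2}LH^{-1/2},\qquad
 B=I-X^{-1}=H^{1/2}(I-L^{-1}H)H^{-1/2},\qquad d(H,L)=\|B^k\|.
\]
Since $\re X\succeq I/2$, the inverse exists and $\|X^{-1}\|\leq2$. The identity
\begin{equation}
 X^*(I-B^*B)X=X+X^*-I
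 \label{eq:defect}
\end{equation}
shows that $\|B\|\leq1$. Summing $X=\sum_{j\geq0}B^j$ in groups of $k$ terms gives
\begin{equation}
 d(H,L)\leq\delta\quad\Longrightarrow\quad\|X\|\leq R.
 \label{eq:resolvent}
\end{equation}
A congruence $(H,L)\mapsto(S^*HS,S^*LS)$ conjugates $X$ by the unitary matrix
$H^{1/2}S(S^*HS)^{-1/2}$, so it preserves $d$. For a direct sum, $d$ is the
maximum over the summands.

Call $L$ a \emph{splitting} if $H_L:=L+L^*-I\succ0$. Write $X_L$, $B_L$, and $d(L)$
for the quantities associated with $(H_L,L)$. Then
\begin{equation}
 X_L=\tfrac12(I+H_L^{-1})+\ii K_L,\qquad K_L:=H_L^{-1/2}(\im L)H_L^{-1/2},
 \label{eq:parts}
\end{equation}
and $\|B_L\|<1$ by \eqref{eq:defect}. The matrices $L$ of
Section~\ref{sec:problem} are exactly the real unit lower triangular splittings,
and for them $d(L)=\|G^k\|_H$.

\subsection{Proof of Proposition~\ref{prop:exponent}}
\label{app:exponent}

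For $0<t\leq1$, choose unit vectors $u,y\in\CC^2$ with $u^*y=t$, and put
$B_t=yu^*$. This contraction preserves the length of $u$, has $u^*B_tu=t$, and
satisfies $\|B_t^k\|=t^{k-1}\leq t$. Taking $t=\delta$ gives
$\omega_k(\delta)\geq\delta$. Replacing a feasible $(B,v)$ in \eqref{eq:omega} by
$(B\otimes B_t,v\otimes u)$ gives
\begin{equation}
 \omega_k(t\delta')\geq t\,\omega_k(\delta')\qquad(\delta'>0,\ 0<t\leq1).
 \label{eq:scaling}
\end{equation}
Next take $B=Z$ of order $k$ and the unit vector with entries proportional to
$\sin(j\pi/k)$, $j=1,\ldots,k$. Its last entry is zero, so $Z$ preserves its
length. Also $Z^k=0$ and $v^*Zv=\cos(\pi/k)$. Hence $\gamma_k(\delta)\geq1-2/k$.

For the upper estimates, let $(B,v)$ be feasible in \eqref{eq:omega}. Since
$I-B^*B\succeq0$ has zero quadratic form at $v$, we have $B^*Bv=v$. Therefore
\begin{equation}
 |v^*B^jv|=|(Bv)^*B^{j+1}v|\leq\|B^{j+1}\|.
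 \label{eq:moments}
\end{equation}
With $j=1$ this proves $\omega_2(\delta)=\delta$.

Multiply $B$ by a unimodular scalar so that $v^*Bv=\cos\vartheta$ with
$0\leq\vartheta\leq\pi/2$. Then
\[
 1-\delta\leq\|v-B^kv\|\leq k\|v-Bv\|=2k\sin(\vartheta/2)\leq k\vartheta.
\]
Thus $\omega_k(\delta)\leq\cos((1-\delta)/k)$, which completes \eqref{eq:exponent}.

For $|z|=1$, the matrix $(I+zB)(I-zB)^{-1}$ has positive semidefinite real part,
so $1+2\re\sum_{j\geq1}z^jv^*B^jv\geq0$. By \eqref{eq:moments}, the terms of the
sum with $j\geq k-1$ have total modulus at most $k\delta/(1-\delta)$. Consequently
\[
 1+\frac{2k\delta}{1-\delta}+2\re\sum_{j=1}^{k-2}z^jv^*B^jv\geq0\qquad(|z|=1).
\]
The inequality of \citet{fejer1916} states that a nonnegative trigonometric
polynomial $\sum_{|j|\leq n}c_jz^j$ has $|c_1|\leq c_0\cos(\pi/(n+2))$. Taking
$n=k-2\geq1$ proves \eqref{eq:fejer}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
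\label{app:upper}

Write $\omega=\omega_k(\delta)\in(0,1)$, $\gamma=\gamma_k(\delta)$,
$\phi=\pi\gamma/2$, and $B=B_L$. Constants in this proof depend only on $k$ and
$\delta$.

\paragraph{Almost preserved vectors.}
Let $\|v\|=1$ and $1-\|Bv\|^2=\eps^2$ with $\eps\geq0$. Choose a unit vector $y$
with $Bv=\|Bv\|y$, and set $B'=yv^*+(I-yy^*)B$. The second summand annihilates
$v$ and maps into $y^\perp$. Hence $B'$ is a contraction with $B'v=y$. Moreover,
\[
 \|B'-B\|^2=\|v-B^*y\|^2\leq2-2\|Bv\|\leq2\eps^2,
\]
so $\|(B')^k\|\leq\delta+\sqrt2k\eps$. By \eqref{eq:scaling},
\begin{equation}
 |v^*Bv|\leq|v^*y|\leq\omega_k(\delta+\sqrt2k\eps)\leq\omega+\sqrt2k\eps/\delta.
 \label{eq:almost}
\end{equation}

\paragraph{The numerical range.}
Let $z=e^*Le$ with $\|e\|=1$, so that $\re z>1/2$. The vector $u=H^{-1/2}Le$
satisfies $(I-B)u=H^{1/2}e$. It follows that
\[
 u^*(I-B)u=\bar z,\qquad \|u\|^2-\|Bu\|^2=2\re z-e^*He=1.
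\]
Put $\eps=1/\|u\|$ and $v=\eps u$. Then $1-\|Bv\|^2=\eps^2$ and
$1-v^*Bv=\eps^2\bar z$. The latter identity gives $\eps^2\leq2/|z|$ and
$|\arg z|\leq\arcsin|v^*Bv|$. Convexity gives
$\arcsin t\leq\phi+\pi(t-\omega)/(2(1-\omega))$ for $\omega\leq t\leq1$. Together
with \eqref{eq:almost}, this yields a constant $C_1$ such that
\begin{equation}
 |\arg z|\leq\phi+C_1|z|^{-1/2}\qquad(z\in W(L)).
 \label{eq:sector}
\end{equation}

\paragraph{Growth of the norm.}
By \eqref{eq:sector}, the principal root $\sqrt z$ is within distance $C_1/2$ of
the closure of $\Sigma=\{w\ne0:|\arg w|<\phi/2\}$. Fix $b$ with
$b\sin(\phi/2)>C_1/2$. The closed disc of radius $C_1/2$ about $b$ lies in
$\Sigma$, and $\Sigma$ is an open convex cone. Hence $b+\sqrt z\in\Sigma$ for all
$z\in W(L)$. The function
\[
 \psi(w)=\Bigl(\frac{1+w}{1-w}\Bigr)^{\gamma/2}
 =\exp\bigl(\gamma(w+w^3/3+\cdots)\bigr)=\sum_{j\geq0}\psi_jw^j
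\]
maps the unit disc conformally onto $\Sigma$ and has $\psi_j\geq0$. Therefore
\[
 h(z)=\psi^{-1}\Bigl(\frac{b+\sqrt z}{b+1}\Bigr)
\]
is holomorphic near $W(L)$, has modulus less than one there, and vanishes at $z=1$.

\citet{crouzeix2017} prove that $\|g(S)\|\leq(1+\sqrt2)\max_{W(S)}|g|$ for every
square matrix $S$ and every $g$ holomorphic near $W(S)$. Applying this to $h^j$
gives $\|h(L)^j\|\leq3$ for all $j$. Since $L$ is unipotent, $h(L)^p=0$. Using
$(1-1/p)^j\geq1/3$ for $0\leq j<p$, we obtain
\[
 \frac{\|bI+L^{1/2}\|}{b+1}=\|\psi(h(L))\|\leq3\sum_{j<p}\psi_j
 \leq9\,\psi(1-1/p)\leq9(2p)^{\gamma/2}.
\]
Thus $\|H\|\leq2\|L\|\leq2\|L^{1/2}\|^2=O(p^\gamma)$. By \eqref{eq:resolvent},
\[
 \|H^{-1/2}L\|^2=\|X_LH^{1/2}\|^2\leq R^2\|H\|=O(p^\gamma).
\]
Substitution in \eqref{eq:one-sweep} proves the theorem. \hfill$\square$

\section{Building blocks for the lower bound}
\label{app:blocks}

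\subsection{Perturbations}

The following estimates do not depend on the order of the matrices.

\begin{lemma}
\label{lem:perturb}
Let $(H,L)$ be a pair with $\|X\|\leq\varrho$, where $\varrho\geq1$.
\begin{enumerate}
\item[(a)] Let $(H',L')$ be a pair such that $H^{-1/2}(H'-H)H^{-1/2}$ and
$H^{-1/2}(L'-L)H^{-1/2}$ have norm at most $\eps\leq1/2$. Then $X'$ is unitarily
similar to a matrix within $5\varrho\eps$ of $X$, and
$d(H',L')\leq d(H,L)+20k\varrho\eps$.
\item[(b)] If $H=H_L$ and $\|L'-L\|\leq\eps\leq1/(8\varrho)$, then $L'$ is a
splitting, and the conclusions of (a) hold for $(H_{L'},L')$ with $4\varrho\eps$
in place of $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a congruence, $H=I$ and $L=X$. The matrix $S=(H')^{-1/2}$ has
$\|S\|\leq\sqrt2$ and $\|S-I\|\leq\eps$. Hence
\[
 \|SL'S-X\|\leq2\eps+(1+\sqrt2)\varrho\eps\leq5\varrho\eps.
\]
Both $X$ and $X'=SL'S$ have inverses of norm at most two, so
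$\|B'-B\|\leq20\varrho\eps$. Telescoping the $k$th powers of these contractions
proves (a). For (b), \eqref{eq:parts} gives $\|H_L^{-1}\|\leq2\varrho$, while
$\|H_{L'}-H_L\|\leq2\eps$.
\end{proof}

\subsection{Fractional summation matrices}

\begin{lemma}
\label{lem:fractional}
Let $0<\alpha<1$ and $\varphi=\pi\alpha/2$. The unit lower triangular matrix
$V=(I-Z)^{-\alpha}$ of order $n$ satisfies
\begin{equation}
 \re V\succeq\tfrac12(\cos\varphi)I,\qquad
 \pm\im V\preceq(\tan\varphi)\re V.
 \label{eq:V-sector}
\end{equation}
For all large $n$ there is a unit vector $x\in\CC^n$ with
\begin{equation}
 x^*(\re V)x\geq c_\alpha(n/\log n)^\alpha,\qquad
 x^*\bigl((\tan\varphi)\re V-\im V\bigr)x\leq C_\alpha,
 \label{eq:packet}
\end{equation}
where $c_\alpha,C_\alpha>0$ depend only on $\alpha$.
\end{lemma}
\begin{proof}
The function $(1-z)^{-\alpha}$ belongs to the Hardy space $H^1$, with boundary values
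\[
 \sigma(\theta)=(2\sin(\theta/2))^{-\alpha}e^{\ii\alpha(\pi-\theta)/2},
 \qquad0<\theta<2\pi.
\]
For $\hat x(\theta)=\sum_{j=0}^{n-1}x_je^{\ii j\theta}$ we therefore have
$x^*Vx=\frac1{2\pi}\int_0^{2\pi}\sigma|\hat x|^2\,d\theta$. The bounds
$|\sigma|\geq1/2$ and $|\arg\sigma|\leq\varphi$ give \eqref{eq:V-sector}.

Put $l=\lceil\log_2n\rceil$ and $m=\lfloor n/l\rfloor$, and assume $m\geq6$. Let
$\theta_0=4\pi/m$ and define $x$ by
\[
 \hat x(\theta)=\Bigl(\frac1m\sum_{j=0}^{m-1}e^{\ii j(\theta-\theta_0)}\Bigr)^l,
\]
which has degree less than $n$. Since $\hat x(\theta_0)=1$, we have
$\|x\|^2\geq1/n$. The average has modulus at most $\pi/(mt)$ at circular distance
$t$ from $\theta_0$. Hence $|\hat x|\leq2^{-l}\leq1/n$ outside
$\mathcal I=[2\pi/m,6\pi/m]\subset(0,\pi]$. After normalizing $x$, we have
$|\hat x|^2\leq1/n$ outside $\mathcal I$, so $\mathcal I$ carries at least $1-1/n$
of the probability measure $|\hat x|^2d\theta/(2\pi)$.

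On $\mathcal I$ we have $\re\sigma\geq(\cos\varphi)(m/(6\pi))^\alpha$. This proves
the first bound in \eqref{eq:packet}. The second follows because
\[
 (\tan\varphi)\re\sigma-\im\sigma=\frac{|\sigma|\sin(\alpha\theta/2)}{\cos\varphi}
\]
is bounded on $(0,\pi]$ and integrable on $(0,2\pi)$.
\end{proof}

\begin{lemma}
\label{lem:nilpotent}
For every $\eps>0$ there are a nilpotent matrix $N$ and
$D=\diag(t_1,\ldots,t_m)$ such that $\|N-D\|\leq\eps$,
$0=:t_0\leq t_1\leq\cdots\leq t_m=1$, and $t_i-t_{i-1}\leq2\eps$ for all $i$.
\end{lemma}
\begin{proof}
Take $V$ from Lemma~\ref{lem:fractional} with $\tan\varphi\leq\eps/2$. By
\eqref{eq:packet}, its order can be chosen so that $\nu=\|\re V\|\geq2/\eps$. Set
$N=(V-I)/\nu$ and $D=(\re V)/\nu$. Then $N$ is nilpotent, $D\succeq0$ has norm one,
and $\|N-D\|\leq\eps$ by \eqref{eq:V-sector}. Diagonalize $D$ unitarily.

Along the segment from $D$ to $N$, the eigenvalues move continuously within the
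union of the discs $|z-t_i|\leq\eps$. Each component of this union therefore
contains an eigenvalue of $N$. The union is thus connected and contains zero,
which gives the bound on the gaps.
\end{proof}

\subsection{Restoring a unit diagonal}
\label{app:repair}

We use the following \emph{replacement step}. Let $L$ be lower triangular.
Suppose that for each diagonal entry $\ell_i\ne1$ there is a matrix $J_i$ such
that $\ell_i\oplus J_i$ is within $\eps$ of a unipotent matrix. In
$L\oplus\bigoplus_iJ_i$, list the coordinates of $J_i$ directly after coordinate
$i$. The result is block lower triangular, with diagonal blocks $1$ or
$\ell_i\oplus J_i$. Replacing the latter by their unipotent approximations changes
the whole matrix by at most $\eps$. A unitary change of basis within each block
then makes it unit lower triangular. Any leading block of $L$ that already has
unit diagonal is unchanged.

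The next lemma supplies matrices $J_i$ that preserve a bound on $d$.

\begin{lemma}
\label{lem:repair}
Let $\ell$ be an eigenvalue of a splitting $\Lambda$. For every $\eps>0$ there is
a splitting $J$ with $d(J)\leq d(\Lambda)$ such that $\ell\oplus J$ is within
$\eps$ of a unipotent matrix.
\end{lemma}
\begin{proof}
For $0\leq t\leq1$, put
\[
 X_t=(I-tB_\Lambda)^{-1},\qquad P_t=X_t+X_t^*-I,\qquad
 \Lambda(t)=P_t^{-1/2}X_tP_t^{-1/2}.
\]
Here $P_t\succ0$ by \eqref{eq:defect}. Direct substitution gives
$H_{\Lambda(t)}=P_t^{-1}$ and $B_{\Lambda(t)}=tB_\Lambda$. Thus $\Lambda(t)$ is a
continuous path of splittings from $I$ to $\Lambda$, with
$d(\Lambda(t))\leq d(\Lambda)$. The eigenvalues of a continuous matrix function on
an interval can be labeled continuously \citep[Theorem~II.5.2]{kato1976}. Denote
them by $\ell_1(t),\ldots,\ell_n(t)$, with $\ell_j(0)=1$ and $\ell_1(1)=\ell$.

Choose polynomials $q_j$ with $q_j(0)=1$ and $|q_j-\ell_j|\leq\eps/3$ on $[0,1]$.
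A fixed polynomial is Lipschitz on matrices of norm at most two, uniformly in
their order. We can therefore choose $N$ and $D$ in Lemma~\ref{lem:nilpotent} so that
\[
 \|q_j(N)-q_j(D)\|\leq\eps/3,\qquad|\ell_1(t_i)-\ell_1(t_{i-1})|\leq\eps/3
 \qquad\text{for all }i,j.
\]
Let $J=\bigoplus_{i=1}^m\Lambda(t_i)$, with each summand in lower triangular Schur
form and diagonal order $\ell_1(t_i),\ldots,\ell_n(t_i)$. Group the coordinates of
$\ell\oplus J$ by the index $j$, placing the extra coordinate last in the first
group. The matrix becomes block lower triangular. For $j\geq2$, its diagonal
block is $\ell_j(D)$, which is within $\eps$ of $q_j(N)$. The first block is
\[
 \diag\bigl(\ell_1(t_1),\ldots,\ell_1(t_m),\ell_1(t_m)\bigr).
\]
It is within $\eps/3$ of $\diag(\ell_1(t_0),\ldots,\ell_1(t_m))=1\oplus\ell_1(D)$,
and hence within $\eps$ of $1\oplus q_1(N)$. Each $q_j(N)$ is unipotent.
Substituting these diagonal blocks proves the lemma.
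\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix $\alpha$ with $\beta<\alpha<\gamma_k(\delta)$, and put $\varphi=\pi\alpha/2$.
By \eqref{eq:scaling}, there are $\delta_0<\delta$ and $(B_0,v_0)$ feasible for
$\omega_k(\delta_0)$ with $\omega_0:=|v_0^*B_0v_0|>\sin\varphi$.
Proposition~\ref{prop:exponent} gives $\omega_0<1$. Fix
$\delta_1\in(\delta_0,\delta)$ and set
\[
 \kappa_0=\tfrac12\tan\varphi,\qquad
 \kappa_1=\tfrac12\tan(\arcsin\omega_0)>\kappa_0,\qquad
 \cS=[\tfrac12,1]\cup\{\tfrac12+\ii\kappa:|\kappa|\leq\kappa_1\}.
\]
We first construct a slow splitting $F$ for which $X_F$ is close to a normal
matrix with spectrum in $\cS$. We then find a fast block for each point of $\cS$
and attach these blocks to $F$.

\subsection{A slow leading block}

\begin{lemma}
\label{lem:slow}
Fix $\eps>0$. For all large $n$ there is a unit lower triangular splitting $F$ of
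order $O(n)$ such that
\begin{enumerate}
\item[(a)] $X_F$ is within $\eps$ of a normal matrix with spectrum in $\cS$;
\item[(b)] $B_F$ has an eigenvalue $\lambda$ with
$1-|\lambda|^2=O((\log n/n)^\alpha)$.
\end{enumerate}
The implied constants do not depend on $n$.
\end{lemma}
\begin{proof}
We may assume $\eps\leq(\kappa_1-\kappa_0)/4$. Let $M>1$ be a large constant,
chosen below independently of $n$.

\emph{An approximate eigenvector.}
With $V$ and $x$ from Lemma~\ref{lem:fractional}, put $L_0=MV+I/2$. This splitting
has $H_0:=H_{L_0}=2M\re V\succeq M(\cos\varphi)I$, and $K_0:=K_{L_0}$ has norm at
most $\kappa_0$. Define
\[
 \eta=(x^*H_0x)^{-1/2},\qquad w=\eta H_0^{1/2}x.
\]
Then $\|w\|=1$ and $\|H_0^{-1/2}w\|=\eta$. By \eqref{eq:packet},
$\eta^2=O((\log n/n)^\alpha)$ and $w^*(\kappa_0I-K_0)w=O(\eta^2)$. Since
$0\preceq\kappa_0I-K_0\preceq2\kappa_0I$, it follows that
$\|K_0w-\kappa_0w\|=O(\eta)$. Hence $K_0$ is within $O(\eta)$ of
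\[
 K_0'=\kappa_0ww^*+(I-ww^*)K_0(I-ww^*).
\]

\emph{Isolating one eigenvalue.}
Couple two copies of $L_0$ by setting
\[
 F_0=\begin{bmatrix}L_0&0\\ sH_0^{1/2}ww^*H_0^{1/2}&L_0\end{bmatrix},\qquad
 s=\frac{\kappa_1-\kappa_0}{\sqrt{\kappa_1^2+1/4}}\in(0,1).
\]
Congruence by $H_0^{-1/2}\oplus H_0^{-1/2}$ takes $\im F_0$ and $H_{F_0}$ to
\[
 \begin{bmatrix}K_0&\frac{\ii s}2ww^*\\-\frac{\ii s}2ww^*&K_0\end{bmatrix}
 \qquad\text{and}\qquad
 \begin{bmatrix}I&sww^*\\sww^*&I\end{bmatrix}.
\]
In particular, $H_{F_0}\succeq(1-s)M(\cos\varphi)I$. Replace $K_0$ by $K_0'$ in
this Hermitian pencil. It then splits into the plane spanned by $(w,0),(0,w)$ and
its orthogonal complement. On the complement, its eigenvalues lie in
$[-\kappa_0,\kappa_0]$. On the plane, they are the roots of
\[
 (\kappa-\kappa_0)^2-s^2(\kappa^2+1/4).
\]
One root is $\kappa_1$. The polynomial is positive at $-\kappa_1$ and negative at
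$\kappa_0$, so the other root lies between these two points.

Thus $K_{F_0}$ is within $O(\eta)$ of a Hermitian matrix $K'$ with simple
eigenvalue $\kappa_1$ and all other eigenvalues in $[-\kappa_1,\kappa_0]$. Undoing
the congruence on the eigenvector in the plane gives a vector $u$ with
\begin{equation}
 u^*H_{F_0}u=1,\qquad\|u\|=O(\eta),\qquad
 \|H_{F_0}^{-1/2}(\im F_0-\kappa_1H_{F_0})u\|=O(\eta).
 \label{eq:u}
\end{equation}

\emph{The unit diagonal.}
Fix $M$ so that $(1-s)M\cos\varphi\geq\max\{1,2/\eps\}$. Every diagonal entry of
$F_0$ equals $M+1/2$. By Lemma~\ref{lem:nilpotent}, for any $\eps'>0$ we can choose
a unipotent matrix $I+(M-1/2)N$ within $\eps'$ of $I+(M-1/2)D$. The latter is
diagonal, with entries at least one and last entry $M+1/2$. The replacement step
therefore gives a real diagonal matrix $D'\succeq I$ of order $O(n)$ and a
unipotent matrix $F$ such that
\[
 \|F-\widetilde F\|\leq\eps',\qquad\widetilde F=F_0\oplus D',\qquad
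 H_{\widetilde F}\succeq I.
\]
By \eqref{eq:parts}, $X_{\widetilde F}$ is within $\eps/4+O(\eta)$ of the normal matrix
\begin{equation}
 (\tfrac12I+\ii K')\oplus D'(2D'-I)^{-1},
 \label{eq:normal}
\end{equation}
whose spectrum lies in $\cS$. In particular, $\|X_{\widetilde F}\|$ is bounded
independently of $n$ and $\eps'$. For a sufficiently small fixed
$\eps'\leq1/4$ and all large $n$, Lemma~\ref{lem:perturb}(b) shows that $F$ is a
splitting and that $X_F$ is within $\eps$ of a unitary conjugate of
\eqref{eq:normal}. This proves (a). We also have
$H_F\succeq H_{\widetilde F}/2\succeq I/2$.

\emph{The slow eigenvalue.}
Taking imaginary parts and applying Weyl's inequality shows that $K_F$ has one
eigenvalue $\kappa\geq\kappa_1-\eps$, while all others are at most $\kappa_0+\eps$.
Let $y$ be a unit eigenvector for $\kappa$. Pad $u$ with zeros and put
$v=H_F^{1/2}u$. Both $F-\widetilde F$ and its adjoint map $u$ to a vector of norm
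$O(\eta)$. Hence \eqref{eq:u} gives
\[
 \|v\|^2=1+O(\eta^2),\qquad\|(K_F-\kappa_1I)v\|=O(\eta),\qquad
 \|H_F^{-1/2}v\|=O(\eta).
\]
By the spectral gap, the component of $v$ orthogonal to $y$ has norm $O(\eta)$.
Since $\|H_F^{-1}\|\leq2$, we conclude that $\|H_F^{-1/2}y\|=O(\eta)$.

With respect to $\CC y\oplus y^\perp$, write
\[
 X_F-(\tfrac12+\ii\kappa)I=\tfrac12H_F^{-1}+\ii(K_F-\kappa I)
 =\begin{bmatrix}z_0&b^*\\b&Y\end{bmatrix}.
\]
Here $z_0=O(\eta^2)$, $\|b\|=O(\eta)$, and $\im Y\preceq-gI$ with
$g=(\kappa_1-\kappa_0)/2$. On the disc $|z|\leq g/2$ we have
$\|(Y-zI)^{-1}\|\leq2/g$. The continuous map
\[
 z\longmapsto z_0-b^*(Y-zI)^{-1}b
\]
therefore has values of modulus $O(\eta^2)$ on that disc. For large $n$,
Brouwer's theorem gives a fixed point $z=O(\eta^2)$. By the Schur complement
formula, $\mu=\frac12+\ii\kappa+z$ is an eigenvalue of $X_F$. The eigenvalue
$\lambda=1-1/\mu$ of $B_F$ satisfies
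\[
 1-|\lambda|^2=\frac{2\re\mu-1}{|\mu|^2}=O(\eta^2).
\]
This proves (b). A final unitary similarity makes $F$ unit lower triangular and
preserves both conclusions.
\end{proof}

\subsection{Fast blocks with a prescribed first entry}

For a lower triangular splitting $\Lambda$, define
$\mu(\Lambda)=\Lambda_{11}/(H_\Lambda)_{11}$.

\begin{lemma}
\label{lem:supply}
Every point of $\cS$ is a limit of values $\mu(\Lambda)$ for lower triangular
splittings with $d(\Lambda)\leq\delta_1$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the matrix in \eqref{eq:two}, and put $t=\sqrt{\ell-1}$. The
matrix $H_\Lambda$ has positive diagonal and determinant $\ell$, so $\Lambda$ is a
splitting. Moreover,
\[
 I-\Lambda^{-1}H_\Lambda=-\frac t\ell\begin{bmatrix}1\\-t\end{bmatrix}
 \begin{bmatrix}t&1\end{bmatrix}
\]
has square zero. Thus $d(\Lambda)=0$, and $\mu(\Lambda)=\ell/(2\ell-1)$ takes every
value in $(1/2,1]$.

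Now let $\mu=\frac12+\ii\kappa$ with $|\kappa|\leq\kappa_1$. For
$B=e^{\ii\theta}B_0$, put $X=(I-B)^{-1}$, $u=(I-B)v_0$, and $\zeta=v_0^*Bv_0$. Then
\[
 \frac{u^*Xu}{\|u\|^2}=\frac{1-\bar\zeta}{2(1-\re\zeta)}
 =\frac12+\frac\ii2\,\frac{\im\zeta}{1-\re\zeta}.
\]
As $\zeta$ runs over the circle of radius $\omega_0$, the imaginary part runs over
$[-\kappa_1,\kappa_1]$. Choose $\theta$ so that the quotient equals $\mu$. By
\eqref{eq:defect}, $P=X+X^*-I\succeq0$, so $(I,X)$ is a pair, and
$d(I,X)\leq\delta_0$. Since $u^*Pu=0$, we have $Pu=0$.

Let $S$ have first column $u/\|u\|$, followed by a basis of $\{y:u^*Xy=0\}$. It is
invertible because $u^*Xu\ne0$. The pair $(H,L)=(S^*S,S^*XS)$ has $H_{11}=1$, the
first row of $L$ is $(\mu,0,\ldots,0)$, and $L+L^*-H=0\oplus P'$ with $P'\succeq0$.
For all small $\tau>0$, continuity gives $d(H,L+\tau I)\leq\delta_1$. Put
\[
 P_\tau=(0\oplus P')+2\tau I,\qquad\Lambda=P_\tau^{-1/2}(L+\tau I)P_\tau^{-1/2}.
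\]
Then $H_\Lambda=P_\tau^{-1/2}HP_\tau^{-1/2}$, so $\Lambda$ is a splitting with
$d(\Lambda)\leq\delta_1$. Its first row vanishes off the diagonal. A unitary
triangularization of the trailing block makes $\Lambda$ lower triangular, with
$\mu(\Lambda)=\mu+\tau$.
\end{proof}

\subsection{Attaching the blocks}

Set $\eps=(\delta-\delta_1)/(240kR^3)$. By Lemma~\ref{lem:supply} and compactness,
there is a finite list of lower triangular splittings, each with $d\leq\delta_1$,
such that every point of $\cS$ is within $\eps$ of one of their $\mu$-values. For
each diagonal entry of each listed matrix, fix a splitting $J$ from
Lemma~\ref{lem:repair} with tolerance $\eps$. None of these choices depends on $n$.

Take $F$ from Lemma~\ref{lem:slow} with the same $\eps$. There are a unitary matrix
$U$ and listed matrices $\Lambda_i$, one for each coordinate of $F$, such that
\begin{equation}
 \|U^*X_FU-\diag(\mu_i)\|\leq2\eps,\qquad\mu_i=\mu(\Lambda_i).
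 \label{eq:net}
\end{equation}
Write
\[
 \Lambda_i=\begin{bmatrix}\ell_i&0\\b_i&\Lambda_i'\end{bmatrix},\qquad
 h_i=2\re\ell_i-1,\qquad E=\bigoplus_ih_i^{-1/2}b_i,\qquad
 \Lambda'=\bigoplus_i\Lambda_i',
\]
and define the lower triangular matrix
\[
 \widehat L=\begin{bmatrix}F&0\\EU^*H_F^{1/2}&\Lambda'\end{bmatrix}.
\]

We compare $\widehat L$ with $\bigoplus_i\Lambda_i$. Listing the first coordinates
of the summands together and scaling them by $h_i^{-1/2}$ turns that direct sum
into the pair
\[
 H_\circ=\begin{bmatrix}I&E^*\\E&H_{\Lambda'}\end{bmatrix},\qquad
 L_\circ=\begin{bmatrix}\diag(\mu_i)&0\\E&\Lambda'\end{bmatrix},\qquad
 d(H_\circ,L_\circ)\leq\delta_1.
\]
Congruence by $(H_F^{-1/2}U)\oplus I$ takes $H_{\widehat L}$ to $H_\circ$, so
$\widehat L$ is a splitting. The same congruence takes $\widehat L$ to $L_\circ$
with $\diag(\mu_i)$ replaced by $U^*X_FU$. For a vector $y=(y_1,y_2)$ partitioned
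in the same way, $\re\mu_i\geq1/2$ and \eqref{eq:resolvent} give
\[
 \tfrac12\|y_1\|^2\leq|(y_1,0)^*L_\circ y|\leq R\|y_1\|\,\|y\|_{H_\circ}.
\]
Thus $\|y_1\|\leq2R\|y\|_{H_\circ}$. By \eqref{eq:net},
Lemma~\ref{lem:perturb}(a) applies with $\varrho=R$ and tolerance $8R^2\eps$. It yields
\[
 d(\widehat L)\leq\delta_1+160kR^3\eps<\delta.
\]

Apply the replacement step of Appendix~\ref{app:repair} to $\widehat L$, using the
matrices $J$ fixed above. Adding these summands preserves the last bound, since
$d(J)\leq\delta_1$. By Lemma~\ref{lem:perturb}(b), the subsequent perturbation
increases $d$ by at most $80kR^2\eps$. We obtain a complex unit lower triangular
splitting $L$ of order $O(n)$, with leading block $F$ and
\[
 d(L)\leq\delta_1+240kR^3\eps=\delta.
\]

\subsection{The SVM instance and its trajectory}

Replace each entry $s+\ii t$ of $L$ by
$\bigl[\begin{smallmatrix}s&-t\\t&s\end{smallmatrix}\bigr]$. This operation
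preserves products, adjoints, and norms, and gives a real unit lower triangular
splitting of order at most $C_2n$, with $C_2$ independent of $n$. For large $p$,
take $n=\lfloor p/C_2\rfloor$ and append an identity block to reach order $p$. The
resulting Hessian $H$ is positive definite, has unit diagonal, and satisfies
$\|G^k\|_H\leq\delta$.

Let $\cF$ be the set of real coordinates arising from $F$, and let $G_\cF$ be the
Gauss--Seidel matrix of $H_{\cF\cF}$. Take an eigenvector of $I-F^{-1}H_F$ for the
eigenvalue $\lambda$ of Lemma~\ref{lem:slow}. Its real form $u\ne0$ satisfies
\begin{equation}
 \|G_\cF^ju\|_{H_{\cF\cF}}^2=q^j\|u\|_{H_{\cF\cF}}^2\quad(j\geq0),\qquad
 q=|\lambda|^2=1-O((\log p/p)^\alpha).
 \label{eq:mode}
\end{equation}
Since $\alpha>\beta$, we have $q\geq1-p^{-\beta}$ for all large $p$.

It remains to choose $a$ and the box. A minimizer $\xi$ of
$\xi^\top H_{\cF\cF}\xi$ over the probability simplex satisfies
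$H_{\cF\cF}\xi\geq(\xi^\top H_{\cF\cF}\xi)\bm1>0$ componentwise. After a small
perturbation and a rescaling, we may assume
\[
 \xi_i>0,\qquad0<\xi_i(H_{\cF\cF}\xi)_i<1\qquad(i\in\cF).
\]
For $\tau>0$, let $x_*$ equal $\xi$ on $\cF$ and $\tau$ elsewhere, and set
\[
 a_i=\begin{cases}(Hx_*)_i,&i\in\cF,\\1/\tau,&i\notin\cF,\end{cases}
 \qquad r_i=1/a_i.
\]
For small $\tau$, all $a_i$ are positive, so the problem is an SVM dual with $C=1$.
On $\cF$ we have $0<x_{*,i}<r_i$ and a zero partial derivative. Outside $\cF$ we
have $x_{*,i}=r_i$ and partial derivative $(Hx_*)_i-1/\tau<0$. Hence $x_*$ is the
optimizer and is strictly complementary.

Consider points that agree with $x_*$ outside $\cF$ and lie in a sufficiently
small $H$-norm ball about $x_*$. At such points, updates in $\cF$ are not clipped,
updates outside $\cF$ change nothing, and $\Delta(x)=\frac12\|x-x_*\|_H^2$. No
update increases $\Delta$, so all intermediate iterates remain in this set. A
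sweep therefore multiplies the error on $\cF$ by $G_\cF$. Starting from
$x=x_*+t(u,0)$ with small $t>0$, \eqref{eq:mode} gives
$\Delta(\mathcal C^j(x))=q^j\Delta(x)$ for every $j\geq0$. \hfill$\square$

\end{document}
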